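# The Unlabeled Sample Complexity of Label Alignment for Rotated Gaussian Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Label alignment regression (LAR) adapts a linear classifier by moving it into the top principal subspace of unlabeled target data. It recovers the optimal target direction under an invertibility assumption, which holds almost surely for a random target, and a condition linking the labels of the two domains. We determine how far this guarantee can be improved when both the algorithm and the condition may be replaced. We consider Gaussian domains in $\mathbb R^d$ with $k\le d/2$ equal spikes and a uniformly random target subspace, at fixed accuracy and eigengap. Every rule that assigns aligned labels to targets requires $\Omega(d\,\delta^{-2/k})$ unlabeled samples for a small failure probability $\delta$, even if the learner knows the rule. Orthogonal projection attains this bound. The condition behind LAR requires $\Theta(kd/\delta^2)$ samples. For targets drawn from smooth closed families, we also determine which exponents of $\delta$ can be optimal. When $k$ is even, the rate $\delta^{-2/m}$ occurs if and only if the homotopy group $\pi_{m-1}(S^{k-1})$ is nontrivial.

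## 1 Introduction

In unsupervised domain adaptation, a learner receives labeled data from a source domain and must predict on a target domain for which it has only inputs. Some assumption has to connect the missing labels to what is observed. The classical one is that a single predictor works well on both domains (Ben-David et al., 2010). It can fail under large shifts, for example when the two domains are embedded by separately trained networks.

Imani et al. (2024) proposed an alternative based on label alignment, the tendency of labels to vary along the leading principal components. Their algorithm returns a vector in the top $k$-dimensional principal subspace of the target, provided that a certain matrix is invertible. They show that invertibility holds almost surely for a random target, and they characterize the target labels for which the output has the optimal direction.

These results use the exact target subspace. A learner has to estimate it, and a target that is close to violating invertibility may be indistinguishable from one that violates it. This raises three questions. Can another method avoid the exceptional targets? If not, how rare can it make the failures they cause? How close is LAR to that limit?

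We answer these questions for a $d$-dimensional, rank-$k$ version of the rotated Gaussian example of Imani et al. No learner avoids exceptional targets. For a uniformly random target, the number of unlabeled samples needed to fail with probability at most $\delta$ is as follows.

| Relation between source and target labels | Unlabeled samples |
|---|---|
| Any relation that gives aligned target labels | $\Omega(d\,\delta^{-2/k})$ |
| Orthogonal projection of the source solution | $\Theta(d\,\delta^{-2/k})$ |
| The optimality condition of LAR | $\Theta(kd\,\delta^{-2})$ |

The bounds hold for all $k\le d/2$ and all $\delta$ below an absolute constant. The hidden constants depend only on the accuracy and the eigengap. Thus changing the algorithm alone gains only a constant factor over LAR. Changing the condition as well can gain a factor of order $k\,\delta^{-2+2/k}$, and no more.

Section 2 sets up the model, and Section 3 states these bounds. Section 4 classifies the exponents that arise for restricted families of targets. Section 5 reviews related work, and Section 6 discusses limitations. All proofs are in the appendices.

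## 2 Background: Label Alignment

This section describes the domains and restates the guarantee for LAR in a form that allows comparison with other methods.

### 2.1 Domains and Notations

Let $1\le k\le d/2$. Write $\mathcal G$ for the Grassmannian of $k$-dimensional subspaces of $\mathbb R^d$, $\nu_0$ for its uniform probability measure, and $P_E$ for the orthogonal projector onto $E$. Fix an eigengap $\beta>0$. The domain with principal subspace $E\in\mathcal G$ and unit label direction $s$ is
$$x\sim\mathcal N(0,\Sigma_E),\qquad \Sigma_E=I+\beta P_E,\qquad y=\operatorname{sign}\langle s,x\rangle .$$
Its least squares solution $\Sigma_E^{-1}\mathbb E[xy]$ is a positive multiple of $s$. Label alignment with rank $k$ therefore means that $s\in E$.

The source has subspace $E_{\mathcal S}$ and label direction $w\in E_{\mathcal S}$, both known exactly. A *learner* is a measurable, possibly randomized, map from $n\ge1$ independent unlabeled target points to a unit vector $\hat w$. Fix an accuracy $\varepsilon\in(0,0.1]$. The learner *fails* if $\|\hat w-s\|>\varepsilon$. The classification error of $\hat w$ is comparable to $\|\hat w-s\|$, up to factors depending on $\beta$.

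Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\beta$ and $\varepsilon$.

### 2.2 Label Alignment Regression

Let $V_k$ and $\tilde V_k$ be orthonormal bases of $E_{\mathcal S}$ and of the target subspace $E$. Consider LAR with equal source and target ranks, and suppose that $V_k^\top\tilde V_k$ is invertible. Imani et al. (2024, Theorems 2 and 3) show that its solution is a positive multiple of $\tilde V_k(V_k^\top\tilde V_k)^{-1}V_k^\top w$. We denote the normalized solution by $s_{\rm LAR}(E)$. With $H=E_{\mathcal S}\cap w^\perp$, it is the unit vector determined by
$$s_{\rm LAR}(E)\in E\cap H^\perp,\qquad \langle s_{\rm LAR}(E),w\rangle>0. \tag{1}$$
On $n\ge d$ samples, LAR returns the direction $s_{\rm LAR}(\hat E)$. Here $\hat E$ is the span of the top $k$ right singular vectors of the target data.

### 2.3 Reformulating the Optimality Condition

The condition in their Theorem 3 says that the target label direction equals $s_{\rm LAR}(E)$. It makes the labels a function of the unlabeled target distribution. We allow every such function whose values are at least approximately aligned.

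A *transfer law* is a Borel map $s:\mathcal G\to S^{d-1}$ with $\|P_Es(E)\|\ge0.9$ for all $E$. No continuity is assumed. Besides $s_{\rm LAR}$, we use the projection law
$$s_{\rm proj}(E)=P_Ew/\|P_Ew\| .$$
On the null sets where these two laws are undefined, we make any Borel choice of a unit vector in $E$.

Suppose that $E$ is drawn from a distribution $\nu$ and labeled by $s(E)$. Let $N_\nu(s,\delta)$ be the least $n$ for which some learner fails with probability at most $\delta$. The probability is over the target, the sample and the learner's randomness. The learner may depend on $s$, $\nu$, $k$ and $\beta$. We write $N(s,\delta)$ when $\nu=\nu_0$.

## 3 The Cost of Label Alignment

We first show the difficulty in two dimensions and then state the general bounds. The proofs for this section are in Appendices A and B.

### 3.1 Rotated Gaussian Example

Take $d=2$ and $k=1$, and let $E_t$ be spanned by $(\cos t,\sin t)$. The unlabeled domains at $t=0$ and $t=\pi$ are identical, but a unit vector carried continuously along $E_t$ returns with the opposite sign. Any choice of aligned labels must therefore jump somewhere. LAR places the jump where the target is orthogonal to the source.

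A sample locates $t$ to within about $n^{-1/2}$, which suggests a failure probability of that order. For larger $k$ the vector can turn inside $E$, and one might hope to avoid the jump altogether.

### 3.2 Generalized Setting

An exceptional target exists at every rank.

**Proposition 1.** *For every learner and every $(k+1)$-dimensional subspace $F\supset E_{\mathcal S}$, there is a target $E\subset F$ such that $\mathbb E_E\langle\hat w,u\rangle=0$ for all $u\in E$. On this target the learner fails with probability at least $0.4$ under every transfer law.*

This target shares at least $k-1$ dimensions with the source, and it exists however large $n$ is. So the almost-sure guarantee of Imani et al. (2024, Proposition 6) has no uniform finite-sample counterpart, for any method. Our main theorem measures the unavoidable cost on average.

**Theorem 2.** *Let $1\le k\le d/2$ and $0<\delta\le0.01$, and let the target be uniform. Every transfer law $s$ satisfies*
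$$N(s,\delta)\ge c\,d\,\delta^{-2/k}.$$
*Conversely, $N(s_{\rm proj},\delta)\le C\,d\,\delta^{-2/k}$, and the learner $s_{\rm proj}(\hat E)$ attains this bound.*

Estimating $E$ to fixed accuracy takes only $O(d+\log(1/\delta))$ samples. The polynomial dependence on $1/\delta$ is the price of choosing a direction inside $E$. The next theorem shows that the choice made by LAR is much more expensive.

**Theorem 3.** *There is an absolute constant $\delta_0>0$ such that, for $1\le k\le d/2$, $0<\delta\le\delta_0$ and a uniform target,*
$$c\,\frac{kd}{\delta^2}\le N(s_{\rm LAR},\delta)\le C\,\frac{kd}{\delta^2}.$$
*LAR with equal ranks attains the upper bound. The lower bound also holds for every law obtained from $s_{\rm LAR}$ by changing its sign on a Borel set of targets.*

The rank has opposite effects in the two theorems. It raises the cost of LAR linearly, whereas the projection law needs only $O(d)$ samples once $k\ge\log(1/\delta)$. At $k=10$, dividing $\delta$ by $1000$ multiplies the optimal rate by about $4$ and the rate of LAR by $10^6$.

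Geometrically, $s_{\rm LAR}$ jumps across the hypersurface $\det(V_k^\top\tilde V_k)=0$, while $s_{\rm proj}$ is singular only on the set $P_Ew=0$, which has codimension $k$. To bound every law, we use the learner's mean output to select one line in each direction of a $(k+1)$-dimensional space. These lines must cover the space. The Fisher information limits how fast they can sweep out volume, and this forces the mean output to be short on many targets.

## 4 Label Alignment for Restricted Families of Targets

Prior knowledge may restrict the possible shifts, and we now ask which rates this can produce. Let $M\subset\mathcal G$ be a compact smooth submanifold without boundary, and let $\nu$ have a positive continuous density on $M$. In this section, constants may also depend on $d$, $M$ and $\nu$. The proofs are in Appendix C.

A *section* over a set of targets is a continuous map $v$ with $v(E)\in E$. Triangulate $M$, and let the *index* $m(M)$ be the least $j$ such that every section over the $j$-skeleton has a zero. Set $m(M)=\infty$ if there is no such $j$. The index does not depend on the triangulation. A standard skeleton argument connects it to the sample complexity.

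**Proposition 4.** *If $m=m(M)$ is finite, then $\inf_sN_\nu(s,\delta)=\Theta(\delta^{-2/m})$ as $\delta\to0$. If $m(M)=\infty$, then $\inf_sN_\nu(s,\delta)=O(\log(1/\delta))$.*

The second case includes families in which every target satisfies the small-shift condition of Imani et al. (2024, Proposition 5), since $P_Ew$ is then a section without zeros. The following theorem lists all the possibilities in the first case.

**Theorem 5.** *Fix $k,m\ge1$ and put $\Pi=\pi_{m-1}(S^{k-1})$. There are a dimension $d$ and a family $M$ of rank-$k$ targets with optimal rate $\Theta(\delta^{-2/m})$ if and only if neither of the following holds:*

1. *$\Pi$ is trivial.*
2. *$k$ is odd, $m\le2k-3$, and $\Pi$ is finite of odd order.*

Known computations of these groups give concrete answers.

- For $k\le2$, the only polynomial rate is $\delta^{-2/k}$.
- For $k=3$ and $k=4$, the rate $\delta^{-2/m}$ occurs for every $m\ge k$. Indeed, $\pi_j(S^2)\ne0$ for all $j\ge2$ (Ivanov et al., 2016), and $\pi_j(S^3)\cong\pi_j(S^2)$ for $j\ge3$.
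- For $k\ge16$, the values $m=k+4$, $k+5$ and $k+12$ never occur, and $m=k+13$ occurs exactly when $k$ is even. The corresponding stable groups are $0$, $0$, $0$ and $\mathbb Z/3$ (Toda, 1962).

## 5 Related Work

The closest work is Imani et al. (2024), which supplies the algorithm, its closed form and the two-dimensional model. A later paper extends the method to deep networks (arXiv:2410.04722). We know of no earlier lower bound on its unlabeled sample complexity. Orthogonal projection between principal subspaces is also the basic operation of subspace alignment (Fernando et al., 2013).

Other hardness results for domain adaptation treat rich classes of distributions (Ben-David and Urner, 2012), invariant representations (Zhao et al., 2019), or posterior uncertainty about the target labels (Dong et al., 2025). Our model is parametric, and its labels are a known function of the input distribution. Lower bounds for principal component analysis (Cai et al., 2013; Vu and Lei, 2013) concern the subspace itself, whose estimation has logarithmic dependence on the confidence.

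Topological obstructions to stable learning appear in list replicability (Chase et al., 2024) and in continuous canonicalization (Dym et al., 2024). Proposition 1 is an obstruction of this kind. The quadratic cost of a jump is familiar from replicable estimation (Impagliazzo et al., 2022), and Hopkins et al. (2024) relate it to surface area. Theorem 2 treats an obstruction of codimension $k$, with constants uniform in both $k$ and $d$.

Our proofs borrow several ideas. Relating difficulty to the volume near ill-posed inputs goes back to Demmel (1988) and others. Lemma 9 is in the spirit of waist inequalities (Gromov, 2003), and it uses Crofton averaging and the classical fact that a continuous choice of a line in every direction covers space. Proposition 4 adapts the generic skeletons and conical extensions used for Sobolev maps (White, 1988; Hang and Lin, 2003). Theorem 5 uses classical obstruction theory for sphere bundles (Mahowald, 1964; Crabb and James, 1998).

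## 6 Discussion and Limitations

For uniformly rotated Gaussian domains, label alignment costs at least order $d\,\delta^{-2/k}$ unlabeled samples, whatever law identifies the target labels. LAR is rate-optimal under its own condition, but that condition costs order $kd/\delta^2$.

Theorems 2 and 3 compare different assumptions about the true labels. They do not say that projection is more accurate when the condition of LAR holds. Which law describes a given application is an empirical question, and we report no experiments.

We have not optimized the dependence on $\varepsilon$ or $\beta$. Our analysis of LAR covers equal source and target ranks, as the original theory does. The learner also receives no target labels, so the effect of a small validation set remains open.

## Appendices

**Table of Contents**

1. Appendix A collects preliminary lemmas.
2. Appendix B proves the results of Section 3.
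3. Appendix C proves the results of Section 4.

## A Preliminary Lemmas

A tangent vector to $\mathcal G$ at $E$ is a matrix $X=P_{E^\perp}XP_E$, with the Frobenius norm. The derivative of the projector in this direction is $D_XP_E=X+X^\top$. Sums over $X$ run over the orthonormal basis $z_ju_i^\top$, where $(u_i)$ and $(z_j)$ are orthonormal bases of $E$ and $E^\perp$. Put $\kappa=\beta^2/(1+\beta)$.

For a learner and a transfer law $s$, define
$$g(E)=\mathbb E_E\hat w,\qquad v(E)=P_Eg(E),\qquad p(E)=\Pr\nolimits_E(\|\hat w-s(E)\|>\varepsilon).$$
Then $\|g\|\le1$, and
$$\|g-s\|\le0.1+2p,\qquad \|v\|\ge0.8-2p. \tag{2}$$
In particular, $p\ge0.15$ wherever $\|v\|\le1/2$. Hence
$$\int p\,d\nu\le\delta\quad\Longrightarrow\quad\nu\{\|v\|\le1/2\}\le7\delta. \tag{3}$$

**Lemma 6.** *The map $g$ is smooth, and $\sum_X\|D_Xg\|^2\le\kappa n$ everywhere.*

**Proof.** This is the Cramér–Rao argument. Since $\hat w$ is bounded, we may differentiate the Gaussian density under the integral. We have $\Sigma_E^{-1}=I-\frac{\beta}{1+\beta}P_E$, and $\det\Sigma_E$ is constant. Thus
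$$D_Xg=\mathbb E_E[\hat w\,S_X],\qquad S_X=\frac{\beta}{1+\beta}\sum_{l=1}^nx_l^\top Xx_l .$$
The variables $\langle z_j,x\rangle\langle u_i,x\rangle$ are centered and uncorrelated, with variance $1+\beta$. So the scores $S_X$ are orthogonal, with second moment $\kappa n$. Apply Bessel's inequality to each coordinate of $\hat w$ and sum. ∎

**Lemma 7.** *Let $F$ be a $(k+1)$-dimensional subspace. Every section over the hyperplanes of $F$ has a zero.*

**Proof.** Suppose that the section $\sigma$ has none. For a unit vector $z\in F$, let $f(z)$ be the normalization of $\sigma(F\cap z^\perp)$. Since $f(z)\perp z$, the maps $z\cos t+f(z)\sin t$ form a homotopy from the identity of the sphere to $f$. So $f$ has degree one. But $f(-z)=f(z)$, so $f$ factors through projective space and has even degree. ∎

**Lemma 8.** *Let $n\ge d$ and $\theta=\|P_{\hat E}-P_E\|_{\rm op}$. The distribution of $\theta$ does not depend on $E$. For $t\ge0$ and $q\ge1$,*
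$$\Pr\Big(\theta>C\sqrt{(d+t)/n}\Big)\le2e^{-t},\qquad(\mathbb E\theta^q)^{1/q}\le C\sqrt{(d+q)/n}.$$

**Proof.** The first claim follows from rotation equivariance. Let $\hat\Sigma$ be the sample second-moment matrix. The Davis–Kahan and Weyl inequalities give $\theta\le2\|\hat\Sigma-\Sigma_E\|_{\rm op}/\beta$. Put $r=(d+t)/n$. With probability at least $1-2e^{-t}$, we have $\|\hat\Sigma-\Sigma_E\|_{\rm op}\le C(\sqrt r+r)$ (Vershynin, 2018, Theorem 4.6.1). Since $\theta\le1$, the tail bound follows. Integrating it gives the moment bound. ∎

## B Proofs in Section 3

### B.1 Proof of Proposition 1

By Lemma 6, $v$ is a section. By Lemma 7, it vanishes at some $E\subset F$. There $g(E)\perp E$, and (2) gives $p(E)\ge0.4$. ∎

### B.2 Proof of Theorem 2

The main step is a quantitative form of Lemma 7.

**Lemma 9.** *Let $v$ be a smooth section over $\mathcal G$ with $\sum_X\|P_ED_Xv\|^2\le\Lambda^2$ everywhere. Then*
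$$\nu_0\{\|v\|\le1/2\}\ge\frac1{k+1}\Big(1+\frac{2\Lambda}{\sqrt{d-k}}\Big)^{-k}.$$

**Proof.** Fix a $(k+1)$-dimensional subspace $F$. For $z$ in its unit sphere, write $E_z=F\cap z^\perp$ and define
$$\Psi(z,t)=v(E_z)+tz\in F.$$

Let $y\in F$ with $\|y\|\le1/2$. By Lemma 7, the section $v(E)-P_Ey$ vanishes at some $E_z$. Choose the sign of $z$ so that $t=\langle y,z\rangle\ge0$. Then $y=\Psi(z,t)$, with $\|v(E_z)\|\le1/2$ and $t\le1/2$. Hence the image under $\Psi$ of
$$\{z:\|v(E_z)\|\le1/2\}\times[0,1/2]$$
contains the ball of radius $1/2$ in $F$.

We next compute the Jacobian. Moving $z$ with velocity $u\in E_z$ moves $E_z$ with velocity $-zu^\top$. Define the linear map $A_z:E_z\to E_z$ by $A_zu=P_{E_z}D_{zu^\top}v$. Since $\partial_t\Psi=z$, the Jacobian of $\Psi$ is $|\det(tI-A_z)|$. For $0\le t\le1/2$, the arithmetic–geometric mean inequality for the singular values gives
$$|\det(tI-A_z)|\le\big(1/2+\|A_z\|_F/\sqrt k\big)^k .$$
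The ball has volume $|S^k|\,2^{-k-1}/(k+1)$. The area formula therefore yields, for uniform $z$,
$$\frac1{k+1}\le\mathbb E_z\Big[\mathbf 1\{\|v(E_z)\|\le1/2\}\big(1+2\|A_z\|_F/\sqrt k\big)^k\Big]. \tag{4}$$

Now average (4) over a uniform $F$. Then $E=E_z$ has distribution $\nu_0$, and given $E$, the vector $z$ is uniform on the unit sphere of $E^\perp$. For fixed $E$, we can write $\|A_z\|_F^2=z^\top Qz$, where $Q\succeq0$ acts on $E^\perp$ and $\operatorname{tr}Q\le\Lambda^2$. Diagonalizing $Q$ and applying Jensen's inequality gives
$$\mathbb E\big[\|A_z\|_F^{2k}\mid E\big]\le\Lambda^{2k}\,\mathbb E\langle z,z_1\rangle^{2k}\le\Lambda^{2k}\frac{(2k-1)!!}{(d-k)^k}\le\Big(\frac{\Lambda^2k}{d-k}\Big)^k .$$
So the conditional $L^k$ norm of $\|A_z\|_F/\sqrt k$ is at most $\Lambda/\sqrt{d-k}$. By Minkowski's inequality, the last factor in (4) has conditional expectation at most $(1+2\Lambda/\sqrt{d-k})^k$. The indicator depends only on $E$, and the lemma follows. ∎

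**Lower bound.** Suppose that $\int p\,d\nu_0\le\delta\le0.01$, and put $a=\sqrt{\kappa n/d}$.

We first show that $a\ge0.1$. The geodesic with velocity $zu^\top$ replaces $u$ by $u\cos t+z\sin t$. Along it, the second derivative of the projector at $t=0$ is $2(zz^\top-uu^\top)$. Summing over the basis gives
$$\Delta P_E=2(kI-dP_E).$$
Also,
$$\sum_X\|(D_XP_E)g\|^2=(d-k)\|P_Eg\|^2+k\|P_{E^\perp}g\|^2\le d.$$
Integration by parts, Cauchy–Schwarz and Lemma 6 now give
$$\int\|v\|^2d\nu_0=\frac kd\int\|g\|^2d\nu_0+\frac1d\int\sum_X\langle(D_XP_E)g,D_Xg\rangle\,d\nu_0\le\frac12+a.$$
By (2) and Jensen's inequality, the left side is at least $0.78^2>0.6$. Hence $a\ge0.1$.

Next, $P_ED_Xv=X^\top g+P_ED_Xg$ and $\sum_X\|X^\top g\|^2\le k$. So Lemma 9 applies with $\Lambda=\sqrt k+\sqrt{\kappa n}$. Since $k\le d/2$, we have $1+2\Lambda/\sqrt{d-k}\le3+3a\le33a$. Together with (3), this gives
$$7\delta\ge\frac{(33a)^{-k}}{k+1}.$$
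As $7(k+1)\le14^k$, we obtain $a\ge\delta^{-1/k}/462$. This is the claimed bound on $n$.

**Upper bound.** Let $n\ge d$. The distribution of $(E,\hat E)$ is invariant under simultaneous orthogonal transformations. The failure probability of $s_{\rm proj}(\hat E)$ is therefore the same for every nonzero $w$, and we may take $w$ to be an independent standard Gaussian vector.

Condition on $(E,\hat E)$, and choose a $2k$-dimensional subspace $W$ containing both. Then
$$\|s_{\rm proj}(\hat E)-s_{\rm proj}(E)\|\le\frac{2\|(P_{\hat E}-P_E)w\|}{\|P_Ew\|}\le2\theta\,\frac{\|P_Ww\|}{\|P_Ew\|}.$$
The ratio $\|P_Ew\|^2/\|P_Ww\|^2$ equals $Z/(Z+Z')$ for independent $\chi^2_k$ variables $Z,Z'$. For $0<x<1/2$, take $\lambda=(1-2x)/(4x(1-x))$. Chernoff's bound gives
$$\Pr\Big(\frac Z{Z+Z'}\le x\Big)\le\mathbb Ee^{\lambda(xZ'-(1-x)Z)}=(4x(1-x))^{k/2}\le(4x)^{k/2}.$$
The final bound is trivially valid for $x\ge1/2$. Taking $x=(2\theta/\varepsilon)^2$ and using Lemma 8, the failure probability is at most
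$$(4/\varepsilon)^k\,\mathbb E\theta^k\le(Cd/n)^{k/2}.$$
This is at most $\delta$ once $n\ge Cd\,\delta^{-2/k}$. ∎

### B.3 Proof of Theorem 3

Both bounds use an estimate of how fast the line $E\cap H^\perp$ moves with $E$.

**Lemma 10.** *Let $E_t$ be a fixed smooth path in $\mathcal G$ on a compact interval, with velocity $X_t$. Let $H$ be a uniformly random $(k-1)$-dimensional subspace. Almost surely, $E_t\cap H^\perp$ is a line for every $t$ and is spanned by a smooth unit vector $\gamma_t$. For an absolute constant $C_0$ and every $t$,*
$$\big(\mathbb E\|\dot\gamma_t\|^{3/2}\big)^{2/3}\le C_0\|X_t\|_F .$$

**Proof.** The case $k=1$ is immediate, so let $k\ge2$. Write $H^\perp=\ker\Gamma$, where $\Gamma$ is a $(k-1)\times d$ standard Gaussian matrix. For each $t$, the matrices whose restriction to $E_t$ is not onto form an algebraic set of codimension two. These sets are images of one another under a smooth path of rotations, so their union is null. This proves the first claim.

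Fix $t$, drop it from the notation, and put $A=\Gamma|_E$. Differentiating $P_E\gamma=\gamma$, $\Gamma\gamma=0$ and $\|\gamma\|=1$ gives
$$P_{E^\perp}\dot\gamma=X\gamma,\qquad P_E\dot\gamma=-A^+\Gamma X\gamma ,$$
where $A^+$ is the pseudoinverse. The restriction $\Gamma|_{E^\perp}$ is independent of $A$. Thus $\|\dot\gamma\|^2$ is distributed as
$$\|X\gamma\|^2\big(1+h^\top(AA^\top)^{-1}h\big),$$
with $h$ an independent standard Gaussian vector in $\mathbb R^{k-1}$.

By rotation invariance, the line $\ker A$ is uniform in $E$ and independent of $AA^\top$. The two factors are therefore independent, and $\mathbb E\|X\gamma\|^2=\|X\|_F^2/k$. By Hotelling's identity, $h^\top(AA^\top)^{-1}h$ is distributed as a ratio $\chi^2_{k-1}/\chi^2_2$ of independent variables. Applying Jensen's inequality to $\|X\gamma\|^2$ and to $\chi^2_{k-1}$ gives
$$\mathbb E\|\dot\gamma\|^{3/2}\le\Big(\frac{\|X\|_F^2}k\Big)^{3/4}\mathbb E\Big(1+\frac{k-1}{\chi_2^2}\Big)^{3/4}\le\|X\|_F^{3/2}\,\mathbb E\Big(1+\frac1{\chi^2_2}\Big)^{3/4}.$$
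The last expectation is finite because $\chi_2^2$ has a bounded density. ∎

**Upper bound.** Let $n\ge d$. By invariance, we may take $H$ uniform and $w$ along $P_{H^\perp}b$, where $b$ is standard Gaussian and $H$, $b$ and $(E,\hat E)$ are independent.

Condition on $(E,\hat E)$. Join these subspaces in unit time by rotating their principal vectors at constant speeds. This path has $\|X_t\|_F\le\frac\pi2\sqrt k\,\theta$. By Lemma 10, the length $\ell$ of the curve $\gamma$ has conditional mean at most $\frac\pi2C_0\sqrt k\,\theta$.

By (1), LAR succeeds if $\ell\le\varepsilon$ and the numbers $\langle b,\gamma_0\rangle$ and $\langle b,\gamma_1\rangle$ have the same sign. Given $H$, their signs differ with probability $\angle(\gamma_0,\gamma_1)/\pi\le\ell/\pi$. By Markov's inequality and Lemma 8, the failure probability is at most
$$(1/\varepsilon+1/\pi)\,\mathbb E\ell\le C\sqrt{kd/n}.$$

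**Lower bound.** Let $s$ be any law with $s(E)\in E\cap H^\perp$ almost everywhere, and suppose that $\int p\,d\nu_0\le\delta$. Define
$$\mathcal B=\{E:\|P_{E\cap H^\perp}\,g(E)\|\le1/2\}.$$
By (2), $p\ge0.2$ almost everywhere on $\mathcal B$. Hence $\nu_0(\mathcal B)\le5\delta$.

Take a uniformly random orthonormal frame $e_1,\dots,e_{k+1}$, and consider the loop
$$E_t=\operatorname{span}(e_1,\dots,e_{k-1},u_t),\qquad u_t=e_k\cos t+e_{k+1}\sin t,\qquad0\le t\le\pi .$$
By invariance, Lemma 10 applies with this random loop and the fixed $H$. Here $\|X_t\|_F=1$.

Almost surely, $\operatorname{span}(e_1,\dots,e_{k-1})\cap H^\perp=\{0\}$, so $\langle\gamma_t,u_t\rangle$ never vanishes. Since $E_\pi=E_0$ and $u_\pi=-u_0$, it follows that $\gamma_\pi=-\gamma_0$. The function $\phi(t)=\langle g(E_t),\gamma_t\rangle$ thus extends continuously to $\mathbb R$ with $\phi(t+\pi)=-\phi(t)$. Also, $E_t\in\mathcal B$ exactly when $|\phi(t)|\le1/2$.

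Either $\phi$ stays in $[-1/2,1/2]$, or it crosses that whole interval within time $\pi$. In both cases,
$$1\le\int_0^\pi\mathbf 1\{E_t\in\mathcal B\}\Big(\frac1\pi+\|D_{X_t}g\|+\|\dot\gamma_t\|\Big)dt. \tag{5}$$

For each $t$, the subspace $E_t$ is uniform. Given $E_t$, its velocity is $zu^\top$ for independent uniform unit vectors $u\in E_t$ and $z\in E_t^\perp$. Lemma 6 gives
$$\mathbb E\big[\|D_{X_t}g\|^2\mid E_t\big]\le\frac{\kappa n}{k(d-k)}.$$
Take expectations in (5), using Hölder's inequality and Lemma 10 for the last term:
$$1\le5\delta+5\pi\delta\sqrt{\frac{\kappa n}{k(d-k)}}+\pi C_0(5\delta)^{1/3}.$$
Choose $\delta_0$ so that the first and last terms sum to at most $1/2$. Then $\kappa n\ge k(d-k)/(10\pi\delta)^2$, and $d-k\ge d/2$ completes the proof. ∎

## C Proofs in Section 4

For a vector bundle $\xi$ over a finite complex, let $m(\xi)$ be the least dimension of a finite complex mapping to the base on which the pullback of $\xi$ has no nowhere-zero section. By cellular approximation and homotopy invariance of pullbacks, it suffices to test the skeleta of the base. So $m(M)=m(\xi)$ for the tautological bundle, whose fiber at $E$ is $E$. In particular, $m(M)$ does not depend on the triangulation.

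### C.1 Proof of Proposition 4

Fix a smooth triangulation of $M$. Regard $M$ as a submanifold of the symmetric matrices through $E\mapsto P_E$. Constants may now depend on $d$, $M$ and $\nu$.

**Lower bound.** Let $m<\infty$, let $K$ be the $m$-skeleton, and suppose that $\int p\,d\nu\le\delta$. By Lemma 6, the section $v$ is $C\sqrt n$-Lipschitz.

Let $T$ be uniform in a small fixed ball around zero in the symmetric matrices. Let $f_T(E)$ be the point of $M$ nearest to $P_E+T$. By the tubular neighborhood theorem, the maps $f_T$ are uniformly Lipschitz and homotopic to the identity. Moreover, for each $E$, the distribution of $f_T(E)$ is at most $C\nu$.

For every $T$, the map $v\circ f_T$ is a section of $f_T^*\xi\cong\xi$, so it vanishes somewhere on $K$. Choose a $c/\sqrt n$-net of $K$ with at most $Cn^{m/2}$ points. If $c$ is small enough, then for every $T$ some net point $E$ has $\|v(f_T(E))\|\le1/2$. A union bound and (3) give $1\le Cn^{m/2}\delta$.

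**Upper bound.** Let $m<\infty$. There is a nowhere-zero section $\psi$ over the $(m-1)$-skeleton. We may take it to be Lipschitz, by approximating it with a smooth $\mathbb R^d$-valued map and applying $P_E$.

Extend $\psi$ over the remaining simplices in order of dimension. On a simplex with barycenter $o$, choose a smooth orthonormal frame of $\xi$. In that frame, set
$$\psi(o+r(y-o))=r\,\psi(y)$$
for $y$ on the boundary and $0\le r\le1$. The result is a Lipschitz section over $M$.

On each simplex of dimension $j\ge m$, the set $\{\|\psi\|\le t\}$ has $j$-dimensional volume at most $Ct^m$ for all $t>0$. For $j=m$, this holds because $\|\psi\|\ge cr$. For $j>m$, induction bounds the volume by
$$C\int_0^1(t/r)^mr^{j-1}dr\le Ct^m.$$
Hence $\nu\{\|\psi\|\le t\}\le Ct^m$.

Let $s=\psi/\|\psi\|$ where this is defined, and make any Borel choice of a unit vector in $E$ elsewhere. The learner returns $s(\check E)$, where $\check E$ is a measurably chosen point of $M$ nearest to $\hat E$ in operator norm. This point is within $2\theta$ of $E$. Failure therefore implies $\|\psi(E)\|\le C\theta$. By Lemma 8, $\theta$ is independent of $E$, and the failure probability is at most $C\,\mathbb E\theta^m\le Cn^{-m/2}$.

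If $m=\infty$, choose a Lipschitz $\psi$ with no zeros on $M$. Failure then implies $\theta\ge c$, which has probability at most $Ce^{-cn}$ by Lemma 8. ∎

### C.2 Proof of Theorem 5

By Proposition 4, we must determine the possible finite values of $m(M)$.

**Reduction to finite complexes.** Let $\xi$ be a rank-$k$ bundle over a finite complex $K$. Up to homotopy equivalence, $K$ is a polyhedron in a Euclidean space. It is a retract of a compact smooth neighborhood, and that neighborhood is a retract of its double $M$.

Pulling back a bundle cannot decrease its index. Applying this to the retraction $M\to K$ and to the inclusion $K\to M$ shows that the pullback of $\xi$ to $M$ has index $m(\xi)$. For large $d$, this pullback has a classifying map $M\to\mathcal G$, which is homotopic to a smooth embedding by Whitney's theorem. It therefore suffices to determine the indices of bundles over finite complexes.

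**Necessity.** Suppose that $\xi$ has a nowhere-zero section over the $(m-1)$-skeleton $K'$ of a complex $K$ of dimension at most $m$. We show that in cases 1 and 2 it has one over $K$, so that its index is not $m$. In case 1, the given section extends over each $m$-cell.

In case 2, we use the stable cohomotopy Euler class $\mathrm{eu}(\xi)\in\omega^0(K;-\xi)$. Let $S^\xi$ be the fiberwise one-point compactification of $\xi$. Then $\mathrm{eu}(\xi)$ is the fiberwise stable class of the map $K\times S^0\to S^\xi$ given by the zero section. It vanishes if $\xi$ has a nowhere-zero section, and the converse holds when $\dim K\le2k-3$ (Crabb and James, 1998, Part II, Section 4).

The class vanishes on $K'$, so it is the image of an element of
$$\omega^0(K,K';-\xi)\cong\bigoplus_{m\text{-cells}}\pi^s_{m-k}.$$
Each summand is isomorphic to $\Pi$ by Freudenthal's theorem. Thus $\mathrm{eu}(\xi)$ has odd order.

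Fiberwise negation on $S^\xi$ fixes the zero section, and hence fixes $\mathrm{eu}(\xi)$. It has degree $(-1)^k=-1$ on each fiber, so it acts as $-1$ on the relative group. Therefore $\mathrm{eu}(\xi)=-\mathrm{eu}(\xi)$. Having odd order, the class is zero, and a nowhere-zero section over $K$ exists.

**Sufficiency.** Suppose that neither case holds. Then $m\ge k$. For $m=k$, take $M=\mathcal G$. Its index is at most $k$ by Lemma 7, and at least $k$ by case 1 above.

Now let $m>k$, which forces $k\ge3$. Let $\rho:Y\to B=BSO(k)$ be the unit sphere bundle of the universal oriented bundle, so that $Y\simeq BSO(k-1)$. Let $S\cong S^{k-1}$ be the fiber over a base point $o$. The space $Y$ is simply connected and of finite type. Hence there are a finite complex $Y_0\supset S$ of dimension at most $m$ and an $m$-connected map $i:Y_0\to Y$ extending the inclusion of $S$. In cohomology, both absolute and relative to $S$, the map $i^*$ is bijective below degree $m$ and injective in degree $m$.

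Choose a nonzero $\alpha\in\Pi$. If $k$ is odd and $m\le2k-3$, then $\Pi$ is a finite stable group of even order, and we choose $\alpha$ of order two. Attach an $m$-cell to $S$ along $\alpha$ to form
$$K=Y_0\cup_\alpha D^m .$$
Extend $\rho i$ to $K$ by sending the new cell to $o$, and let $\xi$ be the pullback of the universal bundle. The map $i$ is a unit section over $Y_0$, which contains the $(m-1)$-skeleton. So $m(\xi)\ge m$.

Suppose that $\xi$ has a unit section over $K$, viewed as a lift $f:K\to Y$. It maps $S\cup_\alpha D^m$ into $S$, so
$$f|_S\circ\alpha\simeq0. \tag{6}$$
We derive a contradiction by restricting the degree $q$ of $f|_S$.

Let $e\in H^k(B,o;\mathbb Z)$ be the Euler class. A generator $\iota\in H^{k-1}(S;\mathbb Z)$ has coboundary $\partial\iota=\rho^*e$ in $H^k(Y,S;\mathbb Z)$. Pull this identity back to $(Y_0,S)$ by $i$ and by $f$. Since $\rho f=\rho i$ on $Y_0$, we get $(q-1)\,i^*\rho^*e=0$. In degree $k$, the map $\rho^*$ is injective by the relative Gysin sequence, and $i^*$ is injective as noted above. Therefore
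$$(q-1)e=0.$$
There are three cases.

- **$k$ is even.** The class $e$ has infinite order, so $q=1$. This contradicts (6).
- **$k$ is odd and $m\le2k-3$.** The class $e$ has order two, so $q$ is odd. In the stable range, $f|_S\circ\alpha=q\alpha=\alpha\ne0$. This contradicts (6).
- **$k$ is odd and $m\ge2k-2$.** Let $\chi\in H^{k-1}(Y;\mathbb Q)$ be the Euler class of the universal bundle over $BSO(k-1)$. It restricts to the Euler class of the tangent bundle of the even-dimensional sphere $S$, which is nonzero. Its square is the pullback under $\rho$ of the Pontryagin class $p_{(k-1)/2}$. Since $k-1<m$, we can write $(f|_{Y_0})^*\chi=i^*\chi'$. Then $i^*(\chi'^2)=i^*(\chi^2)$, and $2k-2\le m$ gives $\chi'^2=\chi^2$. The ring $H^*(Y;\mathbb Q)$ is polynomial (Milnor and Stasheff, 1974, Section 15), so $\chi'=\pm\chi$. Restricting to $S$ gives $q=\pm1$. Thus $f|_S$ is a homotopy equivalence, which contradicts (6).

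So $\xi$ has no nowhere-zero section over $K$, and $m(\xi)=m$. ∎
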